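# Grasp Selection in One Greedy Pass: A Short Proof of the Coverage Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract** A fragile object can be held more gently by using more contacts. Schulman, Goldberg and Abbeel showed how to choose them: express grasp quality through support functions, sample the directions in wrench space, and run the SATURATE algorithm. We give a short, self-contained proof of their guarantee for compact convex wrench sets that contain the origin. Given a table of nonnegative integer support values, the guarantee is that $\alpha k$ contacts can be found that score at least as well on the table as the best $k$. Here $\alpha=1+\ln d$, and $d\ge1$ bounds the row sums. Earlier proofs search for the optimal score and solve a covering problem for each guess. We replace this with one greedy pass and one invariant, with the same $\alpha$. The published bound on the sampling error is false as printed, and we prove a corrected version.

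## 1 Introduction

A grasp or fixture must resist disturbances without pressing too hard on the object. Two standard measures of its quality [5, 8] are the following:

- $Q_1$: the radius of the largest origin-centered ball of wrenches that can be resisted when the contacts share one force budget.
- $Q_\infty$: the same radius when each contact has its own budget.

Schulman, Goldberg and Abbeel [13] study how to select contacts from $N$ candidates so as to maximize these measures. Their main result has three parts: formulas for $Q_1$ and $Q_\infty$, an error bound for evaluating them on $M$ sampled directions, and a selection guarantee. The third part is the deepest, and they obtain it by citing Krause et al. [9], who in turn cite Wolsey [15].

This paper proves all three parts directly, for compact convex wrench sets containing the origin:

- **The formulas** (Proposition 1). They follow from writing the complement of a convex set as a union of half-spaces.
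- **The sampling bound** (Proposition 2). Our statement differs from the printed one in a constant and in the point whose norm appears. The appendix gives a counterexample to each of these two features of the printed statement.
- **The selection guarantee** (Proposition 3). It holds for all integer-valued nondecreasing submodular objectives, with the same factor $\alpha$. For an integer table of support values it takes $O(NM\alpha k)$ arithmetic operations. The same argument proves the guarantee for SATURATE itself.

As in [13], the guarantee compares $\alpha k$ selected contacts with the best $k$. It says nothing about selecting exactly $k$.

The main idea is to let the grasp borrow. We give it a supply of fictitious support, which it may spread over its weakest directions. In each round we withdraw a $1/k$ fraction of the supply and add the contact that gives the best quality with what remains. This borrowed quality never falls below the optimum. When the supply runs out, it is the real quality.

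## 2 Related Work

The metrics are due to Kirkpatrick, Mishra and Yap [8] and to Ferrari and Canny [5]. Teichmann and Mishra [14] treat grasp selection as a covering problem, with a logarithmic excess of fingers. The duality between support functions and distance to the complement of a convex set is classical; see Briec [3]. Sampling on the facets of a cube comes from [13].

Krause et al. [9] introduced SATURATE. It bisects on a target level, truncates the objectives at that level, and applies Wolsey's theorem on greedy submodular cover [15]. He and Kempe [6] and Anari et al. [1] give more direct analyses for real-valued objectives, with a small loss in the objective. Pokutta, Singh and Torrico [12] give faster variants. All of these retain the search for the level.

Our proof uses two classical facts: one of $k$ optimal elements removes a $1/k$ fraction of the remaining deficit, and the deficit therefore decays geometrically. These go back to Johnson [7], Lovász [10], and Nemhauser, Wolsey and Fisher [11]. Computing a water level in linear time is also standard [4]. Our addition is the rule that maximizes the water level under a shrinking supply, which removes the search. We do not know of an earlier use of this rule.

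## 3 Background: Wrench Sets and Quality Metrics

Fix $p\ge2$ and a set of candidates $S=\{1,\dots,N\}$. Contact $i$ can produce the wrenches in a compact convex set $W_i\subset\mathbb R^p$ with $0\in W_i$. A frictionless contact has a segment $W_i=[0,w_i]$. Any normalization of wrench space is assumed to have been applied already.

For a nonempty compact convex set $C$, the *residual radius* and the *support function* are

$$r_{\rm res}(C)=\operatorname{dist}(0,\mathbb R^p\setminus C),\qquad h_C(y)=\max_{x\in C}y^Tx .$$

For $T\subseteq S$, the metrics are

$$Q_1(T)=r_{\rm res}\Big(\operatorname{conv}\big(\{0\}\cup\textstyle\bigcup_{i\in T}W_i\big)\Big),\qquad Q_\infty(T)=r_{\rm res}\Big(\sum_{i\in T}W_i\Big).$$

We write $h_i=h_{W_i}$, $a^+=\max(a,0)$, and $T+i=T\cup\{i\}$. An empty maximum or sum is $0$.

## 4 Quality Metrics from Half-Spaces

The formulas to be proved are

$$Q_1(T)=\min_{\|y\|=1}\max_{i\in T}h_i(y),\qquad Q_\infty(T)=\min_{\|y\|=1}\sum_{i\in T}h_i(y). \tag{1}$$

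Without friction, $h_i(y)=(y^Tw_i)^+$.

A linear function is maximized over a convex hull by choosing the best piece, and over a Minkowski sum by maximizing each summand. So the inner expressions in (1) are the support functions of the two sets in Section 3. They are nonnegative, and (1) follows from the next statement.

**Proposition 1.** *For every nonempty compact convex $C\subset\mathbb R^p$,*

$$r_{\rm res}(C)=\min_{\|y\|=1}h_C(y)^+ .$$

The sphere can be replaced by a finite set at a small cost.

**Proposition 2.** *Let $n\ge1$ be an integer and $\delta=\sqrt{p-1}/n$. There is a set $Y$ of $2pn^{p-1}$ unit vectors such that every unit vector is within $\delta$ of $Y$. For every compact convex $C$ containing the origin,*

$$0\le\min_{y\in Y}h_C(y)-r_{\rm res}(C)\le\delta\|x'\| .$$

*Here $x'\in C$ is a support point in the direction of the sample nearest to a minimizer of $h_C$ on the sphere.*

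Both proofs are in the appendix.

Proposition 2 of [13] has the constant $\sqrt p/(2n)$, and it uses the support point of the sample with the smallest value of $h_C$. That statement is false. Its constant can be recovered from ours by replacing $n$ with $2n$, which uses more samples.

## 5 Contact Selection by Water Filling

After sampling and rounding, the data form an $N\times M$ table of nonnegative integers $H_{ij}$. Direction $j$ gives the objective

$$F_j(T)=\max_{i\in T}H_{ij}\quad\text{for }Q_1,\qquad F_j(T)=\sum_{i\in T}H_{ij}\quad\text{for }Q_\infty. \tag{2}$$

For $i\notin T$, the gain $F_j(T+i)-F_j(T)$ is $(H_{ij}-F_j(T))^+$ in the first case and $H_{ij}$ in the second. It is nonnegative, and it does not increase as $T$ grows. That is, $F_j$ is nondecreasing and submodular.

Picture the numbers $F_j(T)$ as the heights of $M$ columns, and pour $m\ge0$ units of water over them. The water needed to reach height $c$, and the level actually reached, are

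$$D_c(T)=\sum_{j=1}^M\big(c-F_j(T)\big)^+,\qquad L_m(T)=\max\{c\in\mathbb R: D_c(T)\le m\}.$$

The function $c\mapsto D_c(T)$ is continuous and nondecreasing. It vanishes for small $c$ and tends to infinity. Hence the maximum exists, and

$$L_m(T)\ge c\iff D_c(T)\le m. \tag{3}$$

**Algorithm 1: WaterFill**

```
input : objectives F_1, ..., F_M on subsets of S; integers k, d
output: selected contacts T

T ← ∅;  m ← k·d
while m > 0 do
    m ← floor((1 − 1/k)·m)
    T ← T + i, where i ∈ S maximizes L_m(T + i)
```

**Proposition 3.** *Let $F_1,\dots,F_M$ be integer-valued, nondecreasing, submodular functions on the subsets of $S$, and let $1\le k\le N$. Let $d\ge1$ be an integer such that $\sum_j\big(F_j(\{i\})-F_j(\emptyset)\big)\le d$ for every $i$, and put $\alpha=1+\ln d$. Then Algorithm 1 stops within $\alpha k$ rounds, and its output satisfies*

$$|T|\le\alpha k,\qquad \min_jF_j(T)\ \ge\ \max_{|O|\le k}\min_jF_j(O).$$

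*Each round evaluates the objectives on $N$ sets and uses $O(NM)$ further arithmetic operations. For the objectives (2), the total cost is $O(NM\alpha k)$.*

The proof is in the appendix. When $F_j(\emptyset)=0$, the choice $d=\max_i\sum_jF_j(\{i\})$ gives exactly the factor in Equation (42) of [13]. We do not require $F_j(\emptyset)=0$, so an integer offset, such as one representing gravity, may be subtracted from each objective.

Rounding the table downward absorbs the sampling and rounding errors together. This gives a guarantee for the true metrics, again proved in the appendix.

**Corollary 4.** *Suppose every $W_i$ lies in the ball of radius $\rho>0$ about the origin, and let $1\le k\le N$. Take $\delta$ and $Y=\{y_1,\dots,y_M\}$ from Proposition 2, and set*

$$\varepsilon=\delta\rho,\qquad H_{ij}=\big(\lfloor h_i(y_j)/\varepsilon\rfloor-1\big)^+,\qquad d=2pn^p .$$

*Applied to the corresponding objectives (2), Algorithm 1 selects a set $T$ of at most $k(1+\ln d)$ contacts with, respectively,*

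$$Q_1(T)\ge\max_{|O|\le k}Q_1(O)-2\varepsilon,\qquad Q_\infty(T)\ge\max_{|O|\le k}Q_\infty(O)-2k\varepsilon .$$

## 6 Comparison with the Earlier Proofs

The selection guarantee in [13] rests on the following chain:

1. Truncating and summing submodular functions preserves submodularity.
2. Wolsey's theorem bounds the size of a greedy cover.
3. This bound gives a one-sided test for a guessed level.
4. A bisection, with its own invariant and stopping precision, finds a suitable level.

The shortest earlier route we know replaces the second step by the classical decay argument and keeps the others.

In our proof, the first step shrinks to an inequality between numbers, and the third and fourth disappear. The optimal level occurs only in the analysis: by (3), maximizing $L_m$ meets every target that some candidate could meet. One induction then suffices. The running time also loses the factor for the number of bisection steps. The price is a standard routine for computing a water level, which is needed only for the time bound.

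The averaging step is inherited, and we claim no simplification of it. Some argument of that strength is needed, because for a zero-one table Proposition 3 gives the classical factor $1+\ln d$ for set cover.

On the geometric side, one identity between sets replaces the two inclusion arguments of [13]. The Cauchy–Schwarz inequality replaces their trigonometric estimate.

## 7 Conclusions

The main result of [13], with its sampling bound corrected, follows from separation by a hyperplane, the Cauchy–Schwarz inequality, and one greedy invariant. Maximizing the worst direction greedily is enough, provided the weak directions may draw on a supply that is withdrawn at rate $1/k$.

## Appendix

### Proof of Proposition 1

We claim that

$$\mathbb R^p\setminus C=\bigcup_{\|y\|=1}\{x: y^Tx>h_C(y)\}.$$

Each of these half-spaces misses $C$. Conversely, let $x\notin C$, let $z$ be its nearest point in $C$, and put $y=(x-z)/\|x-z\|$. Moving from $z$ toward any $w\in C$ brings us no closer to $x$, so $y^T(w-z)\le0$. Thus $h_C(y)=y^Tz<y^Tx$, which proves the claim.

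The half-space indexed by $y$ is at distance $h_C(y)^+$ from the origin, and the distance to a union is the infimum of the distances. The infimum is attained because $h_C$ is continuous, by (4) below. ∎

### Proof of Proposition 2

If $x'\in C$ attains $h_C(y')$, then for every $y$,

$$h_C(y')=y^Tx'+(y'-y)^Tx'\le h_C(y)+\|y'-y\|\,\|x'\|. \tag{4}$$

Take $y$ to be a minimizer on the sphere and $y'$ its nearest sample. With Proposition 1, this gives the upper bound. The lower bound holds because $Y$ lies on the sphere.

To construct $Y$, cut each of the $2p$ facets of $[-1,1]^p$ into $n^{p-1}$ cubes of side $2/n$, and normalize their centers. Every unit vector is $\hat u=u/\|u\|$ for some $u$ on a facet, and $u$ is within $\delta$ of a center $v$. Since $\|u\|,\|v\|\ge1$,

$$\delta^2\ge\|u-v\|^2=(\|u\|-\|v\|)^2+\|u\|\|v\|\,\|\hat u-\hat v\|^2\ge\|\hat u-\hat v\|^2 .\qquad ∎$$

### Proof of Proposition 3

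Let $O$ be an optimal set and $c=\min_jF_j(O)$. By monotonicity we may take $|O|=k$. We show that

$$D_c(T)\le m \tag{5}$$

holds at the start and after every round. At the end $m=0$, so (5) says that $F_j(T)\ge c$ for all $j$, as required.

*The invariant.* For any $T$, write $r_j=(c-F_j(T))^+$ and $g_{ij}=F_j(T+i)-F_j(T)\ge0$. Adding the elements of $O$ to $T$ one at a time raises $F_j$ to at least $c$, and element $i$ contributes at most $g_{ij}$. Therefore

$$r_j\le\sum_{i\in O}g_{ij}. \tag{6}$$

Summing over $j$ at $T=\emptyset$ gives $D_c(\emptyset)\le kd$, so (5) holds initially.

Now assume (5), and let $m'=\lfloor(1-1/k)m\rfloor$. Adding $i$ to $T$ lowers $r_j$ by $\min(r_j,g_{ij})$. By (6),

$$\sum_{i\in O}\min(r_j,g_{ij})\ \ge\ \min\Big(r_j,\sum_{i\in O}g_{ij}\Big)=r_j .$$

Summing over $j$ shows that some $i\in O$ lowers $D_c(T)$ by at least $D_c(T)/k$. Since $D_c$ is an integer, $D_c(T+i)\le m'$. By (3), $L_{m'}(T+i)\ge c$. The contact chosen by the algorithm reaches at least this level, so (3) gives (5) for the new $T$ and $m'$.

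*The number of rounds.* If the algorithm runs for $t=\lfloor k\ln d\rfloor+1$ rounds, then at that point $m\le kd\,e^{-t/k}<k$. Every round lowers the integer $m$, so at most $k-1$ rounds remain. The total is at most $\lfloor k\ln d\rfloor+k\le\alpha k$.

*The cost of a round.* It suffices to compute the level $L$ for given heights $f_1,\dots,f_M$ in $O(M)$ operations. We recall the standard method [4]. If $s$ heights are at most $L$ and their sum is $\sigma$, then $L=(m+\sigma)/s$.

To identify these heights, take a median $a$ of the heights not yet classified. A median can be found in linear time [2]. Test whether $a\le L$ using (3). Either answer classifies at least half of the remaining heights. Heights already classified enter later tests only through the count and sum of those at most $L$. The total cost is thus $O(M+M/2+\cdots)=O(M)$.

For the objectives (2), the heights for $T+i$ are obtained from those for $T$ in $O(M)$ operations. ∎

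*Remark.* The argument also covers SATURATE with bisection over integer levels. Inequality (6) holds with $c$ replaced by any integer $c'\le c$. So greedily minimizing $D_{c'}$ keeps it below the same sequence of values $m$, and reaches zero within $\alpha k$ steps. The bisection therefore never rejects a level $c'\le c$, and it ends at an accepted level of at least $c$.

### Proof of Corollary 4

We have $H_{ij}\le1/\delta\le n$, so the row sums are at most $Mn=d$. By (4) and $h_i\ge0$, every unit vector $y$ within $\delta$ of $y_j$ satisfies

$$h_i(y_j)-2\varepsilon\le\varepsilon H_{ij}\le h_i(y).$$

Every unit vector is within $\delta$ of some $y_j$. Hence, for $|O|\le k$, Equation (1) and Proposition 3 give

$$Q_\infty(T)\ge\varepsilon\min_jF_j(T)\ge\varepsilon\min_jF_j(O)\ge Q_\infty(O)-2k\varepsilon .$$

For $Q_1$, a maximum replaces the sum, so the error $2\varepsilon$ is incurred only once. ∎

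### Counterexamples to the printed discretization bound

These examples are not used in the proofs above. Proposition 2 of [13] asserts that a suitable set of $2pn^{p-1}$ samples has error at most $\frac{\sqrt p}{2n}\|x_n\|$, where $x_n$ is the support point of the sample with the smallest value.

*The support point.* Let $p\ge3$, and let $Y$ be any nonempty finite set of unit vectors. Fix $y_0\in Y$. Choose a unit vector $u\perp y_0$ such that the cone spanned by $y_0$ and $u$ contains no other sample. This is possible because each other sample excludes at most one $u$. For $y\in Y\setminus\{y_0\}$, put

$$a_y=y-(y^Ty_0)^+y_0-(y^Tu)^+u .$$

Then $a_y\ne0$, $a_y^Ty_0\le0$, $a_y^Tu\le0$, and $y^Ta_y=\|a_y\|^2$.

Let $C$ be the convex hull of $0$, $y_0$, and the points $2a_y/\|a_y\|^2$. Since $h_C(u)=0$, its residual radius is $0$. We have $h_C(y_0)=1$, attained only at $y_0$, while $h_C\ge2$ at every other sample. Thus the error and $\|x_n\|$ both equal $1$, and the printed bound fails whenever $n>\sqrt p/2$.

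*The constant.* Let $p=2$ and $n\ge2$. Given any $4n$ samples, some unit vector $u$ makes an angle of at least $\pi/(4n)$ with all of them. The half-disk $C=\{x:\|x\|\le1,\ u^Tx\le0\}$ has residual radius $0$. Its support function is at least $\sin(\pi/(4n))$ at every sample. By strict concavity of the sine,

$$\sin\frac{\pi}{4n}>\frac1n\sin\frac\pi4=\frac{\sqrt2}{2n}.$$

So in this dimension the printed constant fails even if $\|x_n\|$ is replaced by $\max_{x\in C}\|x\|$.
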